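\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Some matrix powers require fewer products\\ than any addition chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast schemes for matrix polynomials save products by multiplying linear combinations of earlier results. We show that they can do so even for a single power $A^n$. For every $r\ge1$ we give an explicit, very large exponent $n$ for which $A^n$ is obtained exactly, without inverses, with $r$ products fewer than the length of a shortest addition chain for $n$. A counting argument shows that, for all large $N$, the saving is at least $(\log N)^c$ for some $n\le N$, where $c>0$ is a small absolute constant. For $n\le 28$, in contrast, no polynomial of degree $n$ is cheaper than a shortest addition chain.
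\end{abstract}

\section{Introduction}

The cost of evaluating a polynomial of a large dense matrix is usually measured by the number of matrix products, since linear combinations are much cheaper. The standard procedure in this model is due to Paterson and Stockmeyer \cite{PS}. Bader, Blanes and Casas \cite{BBC} and Sastre \cite{Sastre} improved on it by letting both factors of each product be linear combinations of the matrices already computed. In \cite{BBC}, the Taylor polynomials $T_8$, $T_{12}$, $T_{18}$ and $T_{22}$ of the exponential are obtained in this way with $3$, $4$, $5$ and $6$ products. The set of all polynomials computable with a given number of products is studied in \cite{JL}, and three products are now known to suffice for every real polynomial of degree exactly eight \cite{RJL}.

To be precise, a \emph{scheme with $k$ products} is a sequence of spaces of polynomials
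\begin{equation}\label{scheme}
 V_0=\operatorname{span}\{1,x\},\qquad
 V_j=V_{j-1}+\mathbb{C}\,p_jq_j,\qquad p_j,q_j\in V_{j-1},\quad 1\le j\le k .
\end{equation}
It evaluates any element of $V_k$ at any square matrix $A$, with coefficients that do not depend on $A$. Let $L(n)$ be the least $k$ for which some $V_k$ contains $x^n$, and $D(n)$ the least $k$ for which some $V_k$ contains a polynomial of degree exactly $n$.

If no linear combinations are taken, the exponents form an \emph{addition chain}: a sequence $1=c_0<c_1<\dots<c_k=n$ in which every term after the first is the sum of two earlier ones, possibly equal. The least possible length $k$ is denoted by $\ell(n)$. This is the classical measure of the cost of powering \cite[\S4.6.3]{Knuth}. We have
\begin{equation}\label{basic}
 \lceil\log_2n\rceil\le D(n)\le L(n)\le \ell(n)\le \log_2n+(1+o(1))\frac{\log_2n}{\log_2\log_2n}.
\end{equation}
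The last inequality is due to Brauer \cite{Brauer}, and Erd\H{o}s \cite{Erdos} showed that it is sharp for almost all $n$.

It is observed in \cite{BBC} that $T_7$ needs four products although $T_8$ needs only three. Addition chains behave in the same way, since $\ell(7)=4$ and $\ell(8)=3$. This suggests a question. Does a polynomial of degree $n$ always need at least $\ell(n)$ products? In particular, is a shortest addition chain always the best way to compute $A^n$?

Divisions are well known to help: $x^{31}=x^{32}/x$ takes six operations, whereas $\ell(31)=7$; see \cite{Knuth,Volger}. For schemes without division we know of no earlier example with $L(n)<\ell(n)$, or even with $D(n)<\ell(n)$. The complexity of powers is also the subject of \cite{LV}, whose text we have not been able to consult.

The purpose of this paper is to show that the answer to both questions is negative, although it is positive for all the Taylor degrees used in \cite{BBC}.

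\begin{theorem}\label{thm:explicit}
For every $r\ge1$, the integer $n_r$ defined by \eqref{family} and \eqref{explicit} below satisfies
\[
 L(n_r)\le\lfloor\log_2n_r\rfloor+13r,\qquad \ell(n_r)=\lfloor\log_2n_r\rfloor+14r .
\]
\end{theorem}

Thus a fixed fraction of the products in excess of $\lfloor\log_2n\rfloor$ can be removed. For these exponents $r$ is only of order $\log\log n_r$. A nonconstructive choice in the same family gives an exponentially larger saving.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that, for all sufficiently large $N$,
\[
 \max_{n\le N}\,\bigl(\ell(n)-L(n)\bigr)\ge(\log N)^c .
\]
\end{theorem}

By \eqref{basic}, this maximum is $O(\log N/\log\log N)$. The algorithm behind both theorems is short. Most of the work lies in proving that no addition chain can match it.

\section{Recursive schemes and the degrees they reach}

We first account for the behaviour of $T_7$. In the upper half of the range of degrees, a scheme has no product to spare for cancelling a leading term.

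\begin{proposition}\label{prop:small}
Let $2^{k-1}<n\le2^k$. Then $D(n)=k$ if and only if $\ell(n)=k$. Consequently $D(n)=L(n)=\ell(n)$ whenever $\ell(n)\le\lceil\log_2n\rceil+1$, and in particular for $n\le28$.
\end{proposition}

\begin{proof}
Suppose that $V_k$ contains a polynomial of degree $n$, and let $d_j$ be the largest degree in $V_j$. Then $d_0=1$ and $d_j\le2d_{j-1}$. An equality $d_j=d_{j-1}$ would give $d_k\le2^{k-1}<n$, so the $d_j$ increase strictly. Hence $\deg(p_jq_j)=d_j$, and $V_j$ has a basis with the distinct degrees $0,d_0,\dots,d_j$. No other degree occurs in $V_j$. Neither $p_j$ nor $q_j$ is constant, so $d_0,\dots,d_k$ is an addition chain containing $n$. The remaining assertions follow from \eqref{basic} and the values of $\ell(n)$ for $n\le28$ \cite[\S4.6.3]{Knuth}.
\end{proof}

The equality $\ell(n)=\lceil\log_2n\rceil$ holds exactly when $n$ has at most two nonzero binary digits \cite[\S4.6.3]{Knuth}. This gives Table~\ref{tab:degrees}. No polynomial of degree $7$ can be evaluated with three products, and none of degree $22$ with five. The four counts quoted from \cite{BBC} are therefore optimal for their respective degrees.

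\begin{table}[ht]\centering
\caption{\label{tab:degrees}All degrees greater than $2^{k-1}$ that occur in schemes with $k$ products.}
\medskip
\begin{tabular}{cl}
\toprule
Products $k$ & Degrees\\
\midrule
3 & 5, 6, 8\\
4 & 9, 10, 12, 16\\
5 & 17, 18, 20, 24, 32\\
6 & 33, 34, 36, 40, 48, 64\\
\bottomrule
\end{tabular}
\end{table}

With more products available, cancellation becomes useful. To see how, suppose that we are given $X_1,\dots,X_5$ and want the six monomials $Y_j=\prod_{i\in S_j}X_i$, where
\begin{equation}\label{sets}
\begin{aligned}
 S_1&=\{2,4\}, & S_3&=\{1,2,4\}, & S_5&=\{1,3,4\},\\
 S_2&=\{3,5\}, & S_4&=\{1,3,5\}, & S_6&=\{1,2,5\}.
\end{aligned}
\end{equation}
For independent variables, multiplication alone takes exactly eight products. Besides the six results, we need a product of two of the factors of $Y_5$ and a product of two of the factors of $Y_6$. These two are distinct, and neither is a $Y_j$. The following sequence uses only seven:
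\begin{equation}\label{seven}
\begin{aligned}
 Y_1&=X_2X_4, & Y_2&=X_3X_5,\\
 Y_3&=X_1Y_1, & Y_4&=X_1Y_2,\\
 B&=X_1(X_2+X_3), &&\\
 Y_5&=BX_4-Y_3,\qquad & Y_6&=BX_5-Y_4 .
\end{aligned}
\end{equation}
Indeed, $BX_4=X_1X_2X_4+X_1X_3X_4$ and $BX_5=X_1X_2X_5+X_1X_3X_5$. The matrix $B$ stands in for $X_1X_3$ in the first product and for $X_1X_2$ in the second. As in Karatsuba's multiplication, the unwanted terms have already been computed and can be subtracted.

\section{A new algorithm to compute matrix powers}

We now build $r$ copies of \eqref{seven} into a single exponent. Let $H\ge1$ be an integer, put $\lambda=3H$, and choose $11r$ \emph{parameters}
\[
 a_{g,i},\ b_{g,j}\in\{1,\dots,H\},\qquad 1\le g\le r,\quad 1\le i\le5,\quad 1\le j\le6 .
\]
Define
\begin{equation}\label{family}
 n=2^\lambda+\sum_{g=1}^r\sum_{j=1}^6\sum_{i\in S_j}2^{\,a_{g,i}+b_{g,j}} .
\end{equation}
The triple sum has $16r$ terms, each at most $2^{2H}$. Thus $\lambda=\lfloor\log_2n\rfloor$ as soon as $2^H>16r$. The power $A^n$ is computed in three stages.

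\begin{enumerate}
\item Square $A$ repeatedly to obtain $Z=A^{2^H}$, storing the matrices $X_{g,i}=A^{2^{a_{g,i}}}$. This takes $H$ products.
\item For each $g$, apply \eqref{seven} to $X_{g,1},\dots,X_{g,5}$ to obtain $Y_{g,1},\dots,Y_{g,6}$. This takes $7r$ products.
\item For $t=2H-1,\dots,1,0$, square $Z$ and then multiply it by every $Y_{g,j}$ with $b_{g,j}=t$. This takes $2H+6r$ products.
\end{enumerate}

The matrix $Y_{g,j}$ is the power of $A$ with exponent $\sum_{i\in S_j}2^{a_{g,i}}$, and it is squared $b_{g,j}$ times after entering $Z$. The final value of $Z$ is therefore $A^n$. Apart from its products, the algorithm uses only $r$ additions and $2r$ subtractions, so it is valid in any ring. If the second stage is carried out with eight plain products for each $g$, we get an addition chain. Hence
\begin{equation}\label{upper}
 L(n)\le\lambda+13r,\qquad \ell(n)\le\lambda+14r .
\end{equation}

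The exponent $n_r$ of Theorem~\ref{thm:explicit} corresponds to
\begin{equation}\label{explicit}
\begin{gathered}
 a_{g,i}=3^{11(g-1)+i-1}K,\qquad b_{g,j}=3^{11(g-1)+j+4}K,\\
 H=3^{11r-1}K,\qquad K=2^{47r}.
\end{gathered}
\end{equation}
In this case the parameters and $\lambda$ are the numbers $K,3K,\dots,3^{11r}K$, each used once.

\section{Performance compared with addition chains}

We next bound $\ell(n)$ from below for the exponents \eqref{family}. A chain is represented as a network whose paths contribute powers of two to $n$. We prove a bound that applies when the paths can be matched consistently with the terms of \eqref{family}. Carries are the obstacle to such a matching, and we deal with them in one way for each theorem.

Several ingredients are classical. The representation by graphs is found in \cite{Knuth,Pippenger}, and runs of doublings are also contracted in \cite{Masierak}. Widely separated binary digits were used by Hansen \cite{Hansen} to determine $\ell(n)$, and by Downey, Leong and Sethi \cite{DLS} to encode sets of variables in a list of exponents. Bounding a monotone computation through the scarcity of additive relations among its exponents is the idea of \cite{Schnorr,GS}.

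\paragraph{From chains to networks}
A \emph{network} is a finite acyclic directed multigraph with a source and a different sink, in which every vertex and edge lies on a path from source to sink. A \emph{path} runs from source to sink unless other endpoints are named. If the edges have weights $w(e)$, we write $w(P)=\sum_{e\in P}w(e)$.

\begin{lemma}\label{lem:network}
Let $n$ be given by \eqref{family}. There are an integer $f\le46r$ and a network with $m\le3f+1$ edges, $m-f+1$ vertices and integer weights, such that
\begin{equation}\label{paths}
 n=\sum_P2^{w(P)},\qquad w(P)\le\ell(n)-f\quad\text{for every path }P .
\end{equation}
\end{lemma}

\begin{proof}
Take a chain of length $k=\ell(n)$. Call step $j$ a doubling if $c_j=2c_{j-1}$, and let $f$ be the number of other steps. Theorem~A of \cite[\S4.6.3]{Knuth} states that $n\le2^{k-f-1}F_{f+3}$, where $F_j$ are the Fibonacci numbers. Since $F_{f+3}\le2\varphi^f$ with $\varphi=(1+\sqrt5)/2$, it follows from \eqref{upper} that
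\[
 f\le\frac{k-\lambda}{1-\log_2\varphi}\le3.271\cdot14r\le46r .
\]

Take vertices $0,\dots,k$. For a doubling draw one edge of weight $1$ from $j-1$ to $j$. For any other step choose a representation $c_j=c_p+c_q$ and draw two edges of weight $0$ into $j$, one from $p$ and one from $q$. By induction, $c_j$ is the sum of $2^{w(P)}$ over the paths from $0$ to $j$. Every vertex $j<k$ has an outgoing edge, since otherwise the chain could be shortened. We thus have a network with $k+f$ edges and $k+1$ vertices that satisfies \eqref{paths}.

Finally, suppress every vertex with one incoming and one outgoing edge, adding the two weights. This preserves the paths, their weights, and the difference between the numbers of edges and vertices. If $m$ edges remain, there are $m-f-1$ interior vertices, each of degree at least three. Hence $2m\ge3(m-f-1)+2$, that is, $m\le3f+1$.
\end{proof}

We shall use the following fact several times: an affine space of dimension $d$ contains at most $q^d$ points of a grid with $q$ values in each coordinate. It holds because some $d$ coordinates determine the others.

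Identify each path with its incidence vector in $\{0,1\}^m$. These vectors satisfy conservation of flow at the $m-f-1$ interior vertices, and the conservation equations are independent because the graph is connected. The paths therefore span a space of dimension at most $f+1$. They also lie in the affine hyperplane on which the flow out of the source equals one. In particular, there are at most $2^f$ paths.

\paragraph{Labelled networks}
Let $\Lambda$ be the free abelian group with basis $\tau$, $\alpha_{g,i}$, $\beta_{g,j}$, which are formal counterparts of $\lambda$, $a_{g,i}$, $b_{g,j}$. The terms of \eqref{family} correspond to the set of \emph{marks}
\[
 \Omega=\{\tau\}\cup\{\alpha_{g,i}+\beta_{g,j}:\ 1\le g\le r,\ 1\le j\le6,\ i\in S_j\}.
\]
The sixteen marks with a given $g$ form \emph{block $g$}. A \emph{rectangle} consists of four marks of one block, indexed by $\{i,i'\}\times\{j,j'\}$ with $i\ne i'$ and $j\ne j'$. By \eqref{sets}, each block has six rectangles, given by
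\begin{equation}\label{rect}
\begin{aligned}
 S_3\cap S_1&=\{2,4\}, & S_3\cap S_5&=\{1,4\}, & S_3\cap S_6&=\{1,2\},\\
 S_4\cap S_2&=\{3,5\}, & S_4\cap S_5&=\{1,3\}, & S_4\cap S_6&=\{1,5\}.
\end{aligned}
\end{equation}
They have two properties.
\begin{itemize}
\item[(R1)] Two distinct rectangles share at most one mark.
\item[(R2)] Any $s$ rectangles of one block cover at most $3s+2$ marks.
\end{itemize}
The first holds because the six pairs $\{i,i'\}$ are distinct, as are the six pairs $\{j,j'\}$. For the second, each rectangle in the first line of \eqref{rect} contains two of the three marks with $j=3$, so any two of them meet. The same is true in the second line with $j=4$. In each line, every rectangle after the first therefore adds at most three marks.

Let $\theta:\Lambda\to\Gamma$ be a homomorphism into an abelian group. A \emph{relation} of $\theta$ is an element $\omega_1+\omega_2-\omega_3-\omega_4$ of its kernel, where the $\omega_i$ are marks, not necessarily distinct. Block $g$ is \emph{clean} if all $\alpha_{g,i}$ and $\beta_{g,j}$ have coefficient zero in every relation.

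\begin{lemma}\label{lem:labels}
Suppose that the edges of the network of Lemma~\ref{lem:network} carry labels $\chi(e)\in\Gamma$, and put $\chi(P)=\sum_{e\in P}\chi(e)$. Assume that
\begin{itemize}
\item[\rm(i)] the set of labels of paths is exactly $\theta(\Omega)$;
\item[\rm(ii)] the paths with label $\theta(\tau)$ contribute at least $2^\lambda$ to the sum in \eqref{paths}.
\end{itemize}
If $\theta$ has $h\ge1$ clean blocks, then $\ell(n)\ge\lambda+14h$.
\end{lemma}

\begin{proof}
Call a label \emph{good} if it equals $\theta(\omega)$ with $\omega$ in a clean block. No other mark $\omega'$ has the same image, since $\omega-\omega'$ would be a relation involving that block. So there are $16h$ good labels, and $\theta(\tau)$ is not good.

For a vertex $v$, let $I_v$ be the set of labels of paths from the source to $v$, and $O_v$ the set of labels of paths from $v$ to the sink. The paths through $v$ have the labels $I_v+O_v$. An edge $e$ from $u$ to $v$ gives
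\begin{equation}\label{incl}
 I_u+\chi(e)\subseteq I_v,\qquad \chi(e)+O_v\subseteq O_u .
\end{equation}
Call $v$ \emph{early} if $|I_v|=1$, \emph{middle} if $|I_v|>1$ and $|O_v|>1$, and \emph{late} otherwise. The source is early and the sink is late. By \eqref{incl}, every path visits early vertices, then possibly middle ones, and then late ones.

Suppose that $v$ is middle and that $\xi+\eta$ is good, where $\xi\in I_v$ and $\eta\in O_v$. Take any $\xi'\in I_v\setminus\{\xi\}$ and $\eta'\in O_v\setminus\{\eta\}$. By (i) there are marks $\omega_1,\dots,\omega_4$ with respective images
\[
 \xi+\eta,\qquad \xi'+\eta',\qquad \xi+\eta',\qquad \xi'+\eta .
\]
Then $\omega_1+\omega_2-\omega_3-\omega_4$ is a relation, and $\omega_1\ne\omega_3,\omega_4$. The block of $\omega_1$ is clean, so it occurs equally often in the pairs $(\omega_1,\omega_2)$ and $(\omega_3,\omega_4)$. A single occurrence in each would force $\omega_1\in\{\omega_3,\omega_4\}$. Hence all four marks lie in that block and $\omega_1+\omega_2=\omega_3+\omega_4$. They therefore form a rectangle $R$, with $\omega_2$ opposite to $\omega_1$.

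A third element of $O_v$ would give a different rectangle containing $\omega_1$ and $\omega_4$, contrary to (R1). A third element of $I_v$ is excluded in the same way. Thus
\[
 |I_v|=|O_v|=2,\qquad I_v+O_v=\theta(R),
\]
and we say that $v$ has \emph{type} $R$.

If an edge $e$ from $u$ to $v$ joins two middle vertices and one of them has type $R$, so does the other. For instance, if $u$ has type $R$, the second inclusion in \eqref{incl} is an equality. Then $\theta(R)=I_u+\chi(e)+O_v\subseteq I_v+O_v$, so $v$ has type $R$. The other case is symmetric.

Let $E_R$ be the set of edges incident to a vertex of type $R$. Call an edge \emph{direct} if it goes from an early vertex to a late one and the common label of the paths through it is good. Let $E'$ consist of the direct edges and all the sets $E_R$; these pieces are pairwise disjoint. A path whose label is not good avoids $E'$. A path with a good label meets $E'$ either in one direct edge or within a single $E_R$, and in the latter case its label belongs to $\theta(R)$.

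Project the incidence vectors of the paths onto the coordinates in $E'$. Each direct edge yields the corresponding unit vector. We claim that each type $R$ that occurs yields three independent vectors supported in $E_R$.

Choose $v$ of type $R$, paths $P,P'$ from the source to $v$ with different labels, and paths $Q,Q'$ from $v$ to the sink with different labels. The label of $P$ is determined by its segment from the last early vertex onwards, which is its part in $E'$. So $P$ and $P'$ have different projections, and the same holds for $Q$ and $Q'$. The projections of $PQ$, $P'Q$ and $PQ'$ are thus three distinct vertices of a cube, and they are not collinear. Each contains exactly one edge from an early to a middle vertex, so they lie in a hyperplane that misses the origin. This proves the claim.

If $s$ rectangles of a clean block occur as types, then by (i) and (R2) at least $16-(3s+2)$ direct edges have labels from that block. The block therefore contributes at least $3s+16-(3s+2)=14$ independent vectors. Altogether, the projected paths span a space of dimension at least $14h$.

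The paths with label $\theta(\tau)$ project to zero, so they span a space of dimension at most $f+1-14h$. Their affine hull has dimension at most $f-14h$, and there are at most $2^{f-14h}$ of them. Now (ii) and \eqref{paths} give
\[
 2^\lambda\le2^{f-14h}\,2^{\ell(n)-f}=2^{\ell(n)-14h}. \qedhere
\]
\end{proof}

\paragraph{Explicit exponents}
For the parameters \eqref{explicit}, the nonzero binary digits of $n$ are so far apart that no carry can travel from one to the next.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By \eqref{upper}, it remains to prove that $\ell(n_r)\ge\lambda+14r$. Let $\theta:\Lambda\to\mathbb{Z}$ send $\tau,\alpha_{g,i},\beta_{g,j}$ to $\lambda,a_{g,i},b_{g,j}$. A sum of two marks has coefficients in $\{0,1,2\}$, and these are the ternary digits of its image divided by $K$. Hence the only relation is zero and all $r$ blocks are clean. Moreover, $n_r=\sum_{\omega\in\Omega}2^{\theta(\omega)}$ is the binary expansion of $n_r$.

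The sum in \eqref{paths} has at most $2^f\le K/2$ terms. Merge two equal terms into one, and repeat until all terms are distinct. Fewer than $K/2$ merges take place, and the result is the binary expansion. Let $2^{\chi(P)}$ be the term in which $2^{w(P)}$ ends up. Then $\chi$ satisfies (i) and (ii) of Lemma~\ref{lem:labels}, and
\[
 0\le\chi(P)-w(P)<K/2 .
\]

It remains to show that $\chi$ comes from labels on the edges. Let $P,P'$ run from the source to a vertex, and $Q,Q'$ from that vertex to the sink. The number
\[
 \chi(PQ)+\chi(P'Q')-\chi(PQ')-\chi(P'Q)
\]
is a multiple of $K$. Its absolute value is less than $K$, because the same expression vanishes for $w$. So it is zero.

Fix a path $Q_v$ from each vertex $v$ to the sink. To an edge $e$ from $u$ to $v$ assign the label $\chi(PeQ_v)-\chi(PQ_u)$, where $P$ runs from the source to $u$. We have just shown that this does not depend on $P$. Along a path from source to sink these labels add up to its value of $\chi$ minus the constant $\chi(Q_{\rm source})$. Add this constant to each edge leaving the source, and apply Lemma~\ref{lem:labels} with $h=r$.
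\end{proof}

\paragraph{Exponents of polynomial length}
For Theorem~\ref{thm:gap} we need $H$ to be polynomial in $r$. A network may have exponentially many paths, so a carry may then run through the whole of $n$, and the preceding argument fails. We show instead that all solutions of \eqref{paths} lie in few affine spaces, on each of which the equation holds identically.

Fix $r\ge2$ and $\lambda$. Fix also an unweighted network with $m\le3f+1$ edges and $m-f+1$ vertices, where $f\le46r$. Regard the edge weights and the parameters as the coordinates of a point $y=(w,a,b)\in\mathbb{R}^{m+11r}$. Put $z_\tau=\lambda$, and $z_\omega=a_{g,i}+b_{g,j}$ for $\omega=\alpha_{g,i}+\beta_{g,j}$. We study the integer solutions of
\begin{equation}\label{equation}
 \sum_P2^{w(P)}-\sum_{\omega\in\Omega}2^{z_\omega}=0 .
\end{equation}

All exponents here are affine functions of $y$. Given an affine subspace $W$, put two terms in the same \emph{class} if the difference of their exponents is constant on $W$. Choose an exponent $t_\cC$ from each class $\cC$. On $W$, the signed sum of the terms of $\cC$ has the form
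\[
 \Phi_\cC(y)=\gamma_\cC\,2^{t_\cC(y)}
\]
with a real constant $\gamma_\cC$. We call $W$ \emph{balanced} if every $\gamma_\cC$ is zero.

The next proof starts from the familiar observation that a vanishing sum has two terms of comparable size. There are exponentially many pairs of terms, which is too many for our purpose. We reduce them to polynomially many by describing paths through their deviations from a tree of optimal paths, as in Eppstein's algorithm \cite{Eppstein}.

\begin{lemma}\label{lem:cover}
The integer solutions of \eqref{equation} are covered by $r^{O(r)}$ balanced affine subspaces. The implied constant is absolute; in particular, it does not depend on $\lambda$.
\end{lemma}

\begin{proof}
Select one outgoing edge at each vertex other than the sink, and let $Q_v$ be the path from $v$ to the sink along selected edges. Call $y$ \emph{compatible} with this selection if every $Q_v$ has maximal weight among the paths from $v$ to the sink. Working backwards from the sink, we see that every $y$ is compatible with some selection. There are at most $2^m$ selections, so we may fix one and cover only the solutions compatible with it. For an edge $e$ from $u$ to $v$, the linear function
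\[
 \delta_e=w(e)+w(Q_v)-w(Q_u)
\]
is nonpositive at these solutions.

Let $W$ be an affine subspace that is not balanced. We claim that its compatible integer solutions lie in $O(r^4)$ affine subspaces of $W$ of smaller dimension.

Put $M=|\Omega|=16r+1$, and call a class \emph{marked} if it contains a term $2^{z_\omega}$. There are at most $M$ marked classes, and $\gamma_\cC>0$ for every other class. Let $y\in W$ be a compatible integer solution. The numbers $\Phi_\cC(y)$ add up to zero and are not all zero. Let $\cC$ be a class with the most negative value, say $-\mu$. This class is marked, and the sum of the positive values lies between $\mu$ and $M\mu$.

That sum is made up of the values of at most $M$ marked classes and of at most $2^f$ terms $2^{w(P)}$ from unmarked classes. One of these summands is at least $\mu/(M+2^f)$. Hence there is a class $\cC'\ne\cC$ with
\begin{equation}\label{comparable}
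 \frac1{M+2^f}\le\frac{\gamma_{\cC'}}{|\gamma_\cC|}\,2^{\,t_{\cC'}(y)-t_\cC(y)}\le M ,
\end{equation}
and either $\cC'$ is marked, or it can be taken to be the class of any path that is heaviest at $y$ among the paths in unmarked classes.

In the second case choose such a path $P$ with the fewest unselected edges. If it has none, then $P=Q_{\rm source}$. Otherwise write $P=P_0eQ_v$, where $e$, from $u$ to $v$, is its last unselected edge. The path $P'=P_0Q_u$ has fewer unselected edges, and
\[
 w(P)=w(P')+\delta_e
\]
as functions. Since $\delta_e(y)\le0$, the choice of $P$ implies that $P'$ lies in a marked class. That class and the edge $e$ determine the class of $P$.

In all cases, then, $\cC'$ belongs to a list of at most $M+1+Mm=O(r^2)$ classes that does not depend on $y$. There are at most $M=O(r)$ choices for $\cC$. For each pair, \eqref{comparable} leaves at most $1+\log_2\bigl(M(M+2^f)\bigr)=O(r)$ values for the integer $t_{\cC'}(y)-t_\cC(y)$. The function $t_{\cC'}-t_\cC$ is not constant on $W$, so fixing its value lowers the dimension. This proves the claim.

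Start from $W=\mathbb{R}^{m+11r}$ and apply the claim repeatedly, stopping at balanced subspaces and discarding those without compatible integer solutions. A subspace that consists of a single solution is balanced, because it has only one class. The process has at most $m+11r\le150r$ levels, with $O(r^4)$ branches at each step, so it ends with $r^{O(r)}$ subspaces.
\end{proof}

When $H$ is a sufficiently large power of $r$, so few subspaces cannot impose many linear conditions on a typical choice of the parameters. Most blocks are then clean.

\begin{proposition}\label{prop:random}
For every $0<\varepsilon<1$ there is a constant $C\ge1$ with the following property. If $r\ge2$ and $H\ge r^C$, then for all but a fraction at most $r^{-r}$ of the vectors $(a,b)\in\{1,\dots,H\}^{11r}$, the integer \eqref{family} satisfies
\[
 \ell(n)\ge\lambda+(14-\varepsilon)r .
\]
\end{proposition}

\begin{proof}
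Up to isomorphism there are $r^{O(r)}$ unweighted networks of the sizes allowed in Lemma~\ref{lem:network}. Apply Lemma~\ref{lem:cover} to each of them, with $\lambda=3H$. This gives a list of at most $r^{C_0r}$ balanced subspaces, for an absolute constant $C_0\ge1$. Put $C=56(C_0+1)/\varepsilon$.

For $W$ in the list, let $W'$ be its projection onto the parameter space $\mathbb{R}^{11r}$. Discard every vector $(a,b)$ that lies in some $W'$ of codimension at least $\varepsilon r/56$. The fraction discarded is at most
\[
 r^{C_0r}H^{-\varepsilon r/56}\le r^{-r}.
\]

Take a remaining vector $(a,b)$, and the weighted network that Lemma~\ref{lem:network} provides for the corresponding $n$. The point $(w,a,b)$ solves \eqref{equation}. It therefore lies in a balanced subspace $W$ of the list, and $W'$ has codimension less than $\varepsilon r/56$.

Let $\Gamma$ be the group of affine functions on $W$ modulo constants. Label each edge $e$ by the coordinate function $w(e)$. Let $\theta$ send $\alpha_{g,i}$ and $\beta_{g,j}$ to the coordinate functions $a_{g,i}$ and $b_{g,j}$, and $\tau$ to $0$. Two terms of \eqref{equation} are in the same class exactly when their exponents agree in $\Gamma$. Since $W$ is balanced, every class contains both a path and a mark, which is condition (i) of Lemma~\ref{lem:labels}. The vanishing of $\Phi_\cC$ at $(w,a,b)$ for the class of $\tau$ gives condition (ii).

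Finally, delete the coefficient of $\tau$ from each relation of $\theta$. What remains is a linear form in $(a,b)$ that is constant on $W'$. These forms span a space of dimension less than $\varepsilon r/56$. Choose a basis from among them. Each member of the basis involves at most four blocks, and every block involved in none of them is clean. Hence the number of clean blocks is $h>r-\varepsilon r/14$, and Lemma~\ref{lem:labels} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $C$ be the constant of Proposition~\ref{prop:random} for $\varepsilon=1/2$, and put
\[
 H=\lfloor(\log_2N-1)/3\rfloor,\qquad r=\lfloor H^{1/C}\rfloor .
\]
For large $N$ we have $r\ge2$ and $2^H>16r$, so every integer \eqref{family} is less than $2^{3H+1}\le N$. By Proposition~\ref{prop:random} and \eqref{upper}, one of them satisfies $\ell(n)-L(n)\ge r/2$. The theorem follows with any $0<c<1/C$.
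\end{proof}

\section{Concluding remarks}

The extra product needed by $T_7$ is needed by every polynomial of degree seven, and up to degree $28$ the bound $\ell(n)$ holds for every scheme. It does not hold in general, even for $A^n$. The same saving in \eqref{seven} could be obtained for commuting invertible matrices from the quotient $X_3X_2^{-1}$, if quotients were counted as products. The linear combination achieves it with no inverse, and so applies to singular matrices and in any ring.

The results concern operation counts in exact arithmetic. The exponents are far outside the practical range: $n_1$ has about $2.5\cdot10^{19}$ binary digits, and we have not tried to optimize either this number or the constant $c$. The large separation in \eqref{explicit} is used only in the lower bound, so much smaller examples may exist. In floating point arithmetic the two subtractions in \eqref{seven} can lose accuracy when the powers involved have very different norms, and we make no claim about stability.

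Three questions remain open. We do not know the least $n$ with $L(n)<\ell(n)$, nor whether $D(n)<L(n)$ ever occurs. Nor do we know whether the largest saving for $n\le N$, which is at least $(\log N)^c$, reaches the order $\log N/\log\log N$ allowed by \eqref{basic}.

\end{document}
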